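# A short proof of the existence of Lagrange multipliers in stochastic programming

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

**1.** This note concerns concave multistage stochastic programs with phase constraints and information constraints. Evstigneev [2, Theorem 1] showed that both kinds of constraints can be removed by integrable Lagrange multipliers. He assumed bounded decision sets and constraint functions, an objective continuous under almost everywhere convergence, two Slater conditions and a recourse condition. Our purpose is to prove this theorem, under the same hypotheses, by a short argument that uses only basic measure theory and finite-dimensional convexity.

The subject goes back to Rockafellar and Wets [11, 12]. The usual method finds multipliers in $L_\infty^*$ and then eliminates their singular parts, using the Yosida–Hewitt decomposition [13]. In [2] this is done twice: for the phase constraints by a backward induction, and for the information constraints by a special choice of exceptional sets and an $L_\infty$ estimate. That proof also calls on Komlós' theorem, the open mapping theorem and two infinite-dimensional Kuhn–Tucker theorems. The recent extension to team problems [5] keeps the same scheme. The results of Pennanen and Perkkiö [9, 10] on integral functionals also rest on the elimination of singular parts.

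The idea of avoiding $L_\infty^*$ by regularizing the problem and passing to the limit belongs to Evstigneev and Flåm [3]; see also Evstigneev and Taksar [4]. Their tool for the passage to the limit is the biting lemma. (These two papers are described here from their abstracts.)

**2.** We also regularize. A quadratic penalty gives explicit approximate multipliers, and convex combinations of these converge almost everywhere. Both devices are known. For the first, see McShane [8] and, for almost sure constraints, [6]. For the second, see Delbaen and Schachermayer [1].

The simplification comes from lemma (MT3) below. It changes a program outside a given event $G$ so that the constraints hold *exactly* wherever the approximate multipliers are large. The lemma grew out of two substitutions made in [2], where a decision is replaced on a small set either by a safe decision or by its conditional mean. The new point is to condition that mean on $G$ as well. No error term then remains to be estimated, and one substitution serves all stages and both kinds of constraints. A single application of Fatou's lemma yields all the multipliers together.

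None of the theorems named in item 1 is used. The three lemmas we need are proved in full.

## 2. The results

**1.** Fix a probability space $(\Omega,\mathcal F,P)$ and $\sigma$-algebras $\mathcal F_1\subseteq\dots\subseteq\mathcal F_N\subseteq\mathcal F$. Write $E_t=E(\cdot\mid\mathcal F_t)$ and $a^t=(a_1,\dots,a_t)$. For $t=1,\dots,N$ we are given Euclidean spaces $V_t=\mathbb R^{m_t}$ and $W_t=\mathbb R^{n_t}$, sets $A_t(\omega)\subseteq V_t$, and functions $g_t(\omega,a^t)$ with values in $W_t$. Products of vectors are scalar products, $|\cdot|$ is the Euclidean norm, and vector inequalities are coordinatewise.

A *program* is an $\mathcal F$-measurable function $x=(x_1,\dots,x_N)$ such that

$$x_t(\omega)\in A_t(\omega)\quad\text{a.e.}\qquad(t=1,\dots,N).\tag{1}$$

Let $X$ be the set of programs and $f$ a real-valued functional on $X$. The problem is the following.

**(I)** Find the maximum of $f(x)$ over those $x\in X$ for which, for every $t$,

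$$g_t(\omega,x^t(\omega))\ge0\quad\text{a.e.},\tag{2}$$

$$x_t\ \text{is }\mathcal F_t\text{-measurable}.\tag{3}$$

Sequences with property (3) are called *adapted*, and $H$ denotes the set of adapted programs. Programs satisfying (2) and (3) are called *feasible*. We usually suppress $\omega$.

**2.** The hypotheses are those of [2].

**(A)** The sets $A_t(\omega)$ are closed, convex and uniformly bounded. For each $a\in V_t$, the function $\operatorname{dist}(a,A_t(\omega))$ is $\mathcal F_t$-measurable.

**(B)** Each $g_t$ is $\mathcal F_t\times\mathcal B(V_1\times\dots\times V_t)$-measurable, where $\mathcal B$ is the Borel $\sigma$-algebra. It is concave and continuous in $a^t\in A_1(\omega)\times\dots\times A_t(\omega)$, and $|g_t|\le c$ for a constant $c$.

**(C)** The functional $f$ is concave, and continuous with respect to a.e. convergence in $X$.

**(D)** For some $\hat x\in H$ and some number $\kappa>0$, all coordinates of all the $g_t(\hat x^t)$ are at least $\kappa$.

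**(E)** For some $x^\circ\in H$ and some number $\theta>0$, each $A_t(\omega)$ contains the ball of radius $\theta$ about $x^\circ_t(\omega)$.

**(F)** Given $x\in H$ and $m$, one can find $\tilde x\in H$ with $\tilde x_t=x_t$ for $t\ne m$ and $g_m(\tilde x^m)\ge0$ a.e.

**Theorem 1** (Evstigneev [2]). *Under* (A)–(F), *problem* (I) *has a solution, and there are functions $p_t,q_t$ $(t=1,\dots,N)$ such that:*

(a) *$p_t:\Omega\to W_t$ is non-negative, $\mathcal F_t$-measurable and integrable;*

(b) *$q_t:\Omega\to V_t$ is $\mathcal F$-measurable and integrable;*

(c) *for every $x\in X$ and every solution $\bar x$ of* (I),

$$f(x)+\sum_{t=1}^N Ep_tg_t(x^t)+\sum_{t=1}^N Eq_t(x_t-E_tx_t)\le f(\bar x).\tag{4}$$

**3.** Functions equal a.e. will be identified; by (C), $f$ does not distinguish between them. Continuity of a functional on $X$ always refers to a.e. convergence. By (A), the set $X$ is convex, uniformly bounded and closed under this convergence. Put

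$$g(x)=(g_t(x^t))_{t=1}^N,\qquad h(x)=(x_t-E_tx_t)_{t=1}^N .$$

For integrable $\lambda=(p,q)$, the left-hand side of (4) is

$$L(x,\lambda)=f(x)+E[\,p\,g(x)+q\,h(x)\,].$$

It is affine in $\lambda$ and, by dominated convergence, continuous in $x$.

## 3. Lemmas from measure theory

**1.** The first lemma is a well-known weak form of Komlós' theorem [7]; compare [14]. We prove it by the strict convexity argument of [1, Lemma A1.1].

**(MT1)** *Let $Q_1\supseteq Q_2\supseteq\cdots$ be non-empty convex sets of random vectors in $\mathbb R^d$, with $E|z|\le C<\infty$ for all $z\in Q_1$. Then there are $z^{(k)}\in Q_k$ converging a.e. to an integrable limit.*

*Proof.* The function $\varphi(a)=\sqrt{1+|a|^2}$ is strictly convex. The numbers $\mu_k=\inf_{z\in Q_k}E\varphi(z)$ increase to some $\mu\le1+C$. Choose $z^{(k)}\in Q_k$ with $E\varphi(z^{(k)})\le\mu_k+1/k$, and put

$$\Delta(a,b)=\varphi(a)+\varphi(b)-2\varphi\big(\tfrac{a+b}2\big)\ge0 .$$

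For $j\ge k$ the midpoint of $z^{(j)}$ and $z^{(k)}$ lies in $Q_k$, so $E\Delta(z^{(j)},z^{(k)})\le\mu-\mu_k+2/k$. Given $\varepsilon,R>0$, the function $\Delta$ has a lower bound $\beta>0$ on the compact set $\{|a|\le R,\ |b|\le R,\ |a-b|\ge\varepsilon\}$. Markov's inequality gives

$$P(|z^{(j)}-z^{(k)}|\ge\varepsilon)\le 2C/R+(\mu-\mu_k+2/k)/\beta .$$

Letting $k\to\infty$ and then $R\to\infty$, we see that the sequence is Cauchy in probability. Hence a subsequence converges a.e., and its $k$-th term still lies in $Q_k$. The limit is integrable by Fatou's lemma. ∎

**(MT2)** *Let $f_1\ge f_2\ge\cdots$ be concave continuous real functionals on $X$, and suppose that $v=\inf_k\sup_Xf_k>-\infty$. Then some $\bar x\in X$ satisfies $f_k(\bar x)\ge v$ for all $k$. In particular (take all $f_k$ equal), a concave continuous functional attains its maximum on $X$.*

*Proof.* Take real numbers $b_k<v$ increasing to $v$, and apply (MT1) to $Q_k=\{x\in X:f_k(x)\ge b_k\}$. We obtain $z^{(j)}\to\bar x\in X$ with $f_k(z^{(j)})\ge b_j$ for $j\ge k$. Let $j\to\infty$. ∎

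**2.** The next lemma is the main one, and the only place where (F) is used. We write $\chi_G$ for the indicator of $G$.

**(MT3)** *For any $x\in X$ and $G\in\mathcal F$ there is $y\in X$ such that, almost everywhere:*

(i) *$y=x$ on $G$;*

(ii) *$h(y)=0$ outside $G$;*

(iii) *for each $t$, $g_t(y^t)\ge0$ on any given set $\Gamma\in\mathcal F_t$ disjoint from $G$.*

*Proof.* We construct $\xi\in H$ and take $y=\chi_Gx+(1-\chi_G)\xi$. Then $y\in X$ and (i) holds.

On the set $B_t=\{E_t\chi_G>0\}\in\mathcal F_t$ define

$$\xi_t=\frac{E_t(\chi_Gx_t)}{E_t\chi_G}.\tag{5}$$

This weighted mean lies in $A_t$. Indeed, for $e\in V_t$ the support function

$$\sigma(e)=\max_{a\in A_t}ea=\sup_{b\text{ rational}}\big[eb-|e|\operatorname{dist}(b,A_t)\big]$$

is bounded and $\mathcal F_t$-measurable in $\omega$. Applying $E_t$ to $\chi_G\,ex_t\le\chi_G\,\sigma(e)$ gives $e\xi_t\le\sigma(e)$ a.e. on $B_t$. These inequalities, taken for all rational $e$, characterize the points of the compact convex set $A_t$.

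Outside $B_t$ we define $\xi_t$ successively for $t=1,\dots,N$. Condition (F), applied with $m=t$ to $(\xi_1,\dots,\xi_{t-1},\hat x_t,\dots,\hat x_N)\in H$, provides an $\mathcal F_t$-measurable $\eta_t\in A_t$ with $g_t(\xi_1,\dots,\xi_{t-1},\eta_t)\ge0$. Set $\xi_t=\eta_t$ outside $B_t$. Thus $\xi\in H$, and $g_t(\xi^t)\ge0$ outside $B_t$.

We have $E_t(\chi_Gx_t)=\xi_tE_t\chi_G$: on $B_t$ this is (5), and outside $B_t$ both sides vanish because $x_t$ is bounded. Therefore

$$E_ty_t=\xi_tE_t\chi_G+\xi_t(1-E_t\chi_G)=\xi_t .$$

Since $y=\xi$ outside $G$, this proves (ii).

Finally, let $\Gamma\in\mathcal F_t$ be disjoint from $G$. Then $\chi_\Gamma E_t\chi_G=E_t\chi_{\Gamma\cap G}=0$, so $\Gamma$ lies a.e. outside $B_t$. Hence $g_t(y^t)=g_t(\xi^t)\ge0$ on $\Gamma$, which is (iii). ∎

## 4. Proofs of the results

**1. Proof of Theorem 1.** We begin with the existence of a solution. Let $a^-=\max(-a,0)$, taken coordinatewise. For $x\in X$ and $k=1,2,\dots$ put

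$$\gamma(x)=(E_tg_t(x^t))_{t=1}^N,\qquad f_k(x)=f(x)-\frac k2\,E\big[\,|\gamma(x)^-|^2+|h(x)|^2\,\big].$$

The penalty vanishes exactly on the feasible programs, because $h(x)=0$ means that $x$ is adapted, and then $\gamma(x)=g(x)$. The functionals $f_k$ decrease with $k$ and are continuous by bounded convergence. They are concave, since $h$ is linear, $\gamma$ is concave, and $a\mapsto|a^-|^2$ is convex and non-increasing.

By (MT2), the maxima $v_k=\max_Xf_k$ exist. They decrease to a limit $v$, and $v\ge f(x)$ for every feasible $x$; in particular $v\ge f(\hat x)$. By (MT2) again, some $\bar x\in X$ satisfies $f_k(\bar x)\ge v$ for all $k$. This forces the penalty at $\bar x$ to vanish, so $\bar x$ is feasible and $f(\bar x)\ge v$. Thus (I) has a solution, and its optimal value is $v$.

**2.** It remains to find $\lambda=(p,q)$ satisfying (a), (b) and $L(x,\lambda)\le v$ on $X$. This takes three steps.

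*1st step: approximate multipliers.* Fix $k$, let $u$ maximize $f_k$ on $X$, and define $\lambda^{(k)}=(p^{(k)},q^{(k)})$ by

$$p^{(k)}=k\,\gamma(u)^-,\qquad q^{(k)}=-k\,h(u).$$

These functions are bounded, $p^{(k)}$ is non-negative and adapted, and $E_tq^{(k)}_t=0$. We claim that

$$L(x,\lambda^{(k)})\le v_k\qquad(x\in X).\tag{6}$$

For $0\le s\le1$ put

$$\psi(s)=(1-s)f(u)+sf(x)-\frac k2E\Big[\big|\big((1-s)\gamma(u)+s\gamma(x)\big)^-\big|^2+\big|(1-s)h(u)+sh(x)\big|^2\Big].$$

The concavity of $f$ and $\gamma$ gives $\psi(s)\le f_k((1-s)u+sx)\le f_k(u)=\psi(0)$. The function $|a^-|^2$ has the continuous gradient $-2a^-$, and all the random vectors involved are bounded. So we may differentiate under the expectation:

$$0\ge\psi'(0)=f(x)-f(u)+E\big[p^{(k)}(\gamma(x)-\gamma(u))+q^{(k)}(h(x)-h(u))\big].$$

Since $p^{(k)}$ is adapted, $Ep^{(k)}\gamma(x)=Ep^{(k)}g(x)$. The last inequality therefore yields

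$$L(x,\lambda^{(k)})\le f(u)-kE\big[\,|\gamma(u)^-|^2+|h(u)|^2\,\big]\le f_k(u)=v_k .$$

*2nd step: convergence.* Taking $x=\hat x$ in (6) and using (D), we get

$$f(\hat x)+\kappa E|p^{(k)}|\le v_1 .\tag{7}$$

By (C), there is $\delta\in(0,\theta)$ such that $f(x)\ge f(x^\circ)-1$ whenever $x\in X$ and $|x-x^\circ|\le\delta$ a.e. Take $x=x^\circ+\delta q^{(k)}/|q^{(k)}|$, with $0/0=0$; it is a program by (E). As $E_tq_t^{(k)}=0$ and $x^\circ$ is adapted, we have $Eq^{(k)}h(x)=Eq^{(k)}x=\delta E|q^{(k)}|$. So (6) gives

$$f(x^\circ)-1-Nc\,E|p^{(k)}|+\delta E|q^{(k)}|\le v_1 .\tag{8}$$

By (7) and (8), $\sup_kE|\lambda^{(k)}|<\infty$. Apply (MT1) to the convex hulls $Q_k$ of $\{\lambda^{(j)}:j\ge k\}$, and denote the resulting sequence again by $\lambda^{(k)}$. The new $p^{(k)}$ are still non-negative and adapted. Inequality (6) also persists, because $L$ is affine in $\lambda$ and $v_j\le v_k$ for $j\ge k$. Now $\lambda^{(k)}$ converges a.e. to an integrable $\lambda=(p,q)$, which we may take to satisfy (a) and (b).

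*3rd step: passage to the limit.* Fix $x\in X$. For $M=1,2,\dots$ let $y=y^{(M)}$ be the program that (MT3) associates with $x$ and the event

$$G_M=\Big\{\sup_k|\lambda^{(k)}|\le M\Big\}.$$

The set $\{|p_t^{(k)}|>M\}$ belongs to $\mathcal F_t$ and is disjoint from $G_M$, so $g_t(y^t)\ge0$ on it by (iii). On the set $\{|q^{(k)}|>M\}$ we have $h(y)=0$ by (ii). Hence, for every $k$,

$$p^{(k)}g(y)+q^{(k)}h(y)\ge-M\,(Nc+|h(y)|)\quad\text{a.e.}$$

The right-hand side is bounded and does not depend on $k$. Fatou's lemma and (6) give

$$L(y^{(M)},\lambda)\le\liminf_{k\to\infty}L(y^{(M)},\lambda^{(k)})\le v .$$

A convergent sequence is bounded, so the events $G_M$ increase to an event of probability one. By (i), $y^{(M)}\to x$ a.e. as $M\to\infty$. Since $L(\cdot,\lambda)$ is continuous, $L(x,\lambda)\le v$. Every solution $\bar x$ of (I) has $f(\bar x)=v$, so this is (4). ∎

## References

1. F. Delbaen, W. Schachermayer, A general version of the fundamental theorem of asset pricing, *Math. Ann.* 300 (1994), 463–520.
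2. I. V. Evstigneev, Lagrange multipliers for the problems of stochastic programming, *Lecture Notes in Economics and Mathematical Systems* 133, Springer, 1976, 34–48.
3. I. V. Evstigneev, S. D. Flåm, Convex stochastic duality and the "biting lemma", *J. Convex Anal.* 9 (2002), 237–244.
4. I. V. Evstigneev, M. I. Taksar, Convex stochastic optimization for random fields on graphs: a method of constructing Lagrange multipliers, *Math. Methods Oper. Res.* 54 (2001), 217–237.
5. I. V. Evstigneev, M. J. Vanaei, M. V. Zhitlukhin, Team problems and stochastic programming, arXiv:2509.17222 (2025).
6. C. Geiersbach, M. Hintermüller, Optimality conditions and Moreau–Yosida regularization for almost sure state constraints, *ESAIM Control Optim. Calc. Var.* 28 (2022), paper 80.
7. J. Komlós, A generalization of a problem of Steinhaus, *Acta Math. Acad. Sci. Hungar.* 18 (1967), 217–229.
8. E. J. McShane, The Lagrange multiplier rule, *Amer. Math. Monthly* 80 (1973), 922–925.
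9. T. Pennanen, A.-P. Perkkiö, Shadow price of information in discrete time stochastic optimization, arXiv:1601.05202 (2016).
10. T. Pennanen, A.-P. Perkkiö, Dual solutions in convex stochastic optimization, arXiv:2205.15825 (2022).
11. R. T. Rockafellar, R. J.-B. Wets, Nonanticipativity and $L^1$-martingales in stochastic optimization problems, *Math. Programming Study* 6 (1976), 170–187.
12. R. T. Rockafellar, R. J.-B. Wets, The optimal recourse problem in discrete time: $L^1$-multipliers for inequality constraints, *SIAM J. Control Optim.* 16 (1978), 16–36.
13. K. Yosida, E. Hewitt, Finitely additive measures, *Trans. Amer. Math. Soc.* 72 (1952), 46–66.
14. G. Žitković, Convex-compactness and its applications, arXiv:0709.2730 (2007).
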